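# Grid Codes Approach the Shannon Limit in Real Time: Optimal Encoding of Low-Pass Gaussian Stimuli by Poisson Spike Trains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neuron described by a tuning curve has no memory, and its spikes must be decoded without delay. Shannon's rate-distortion bound allows unlimited memory and delay. We show that tuning curves nevertheless approach this bound for every scalar stationary Gaussian stimulus with a non-increasing power spectrum. Let the stimulus have variance $\sigma^2$ and rate-distortion function $R(D)$. Suppose that $R(D)$ is at most a fraction $1-\theta$ of the total capacity of $N$ Poisson neurons, and that $N\ge M\log(2\sigma^2/D)$. Then fixed periodic tuning curves give the Bayesian filter a mean squared error of at most $MD$. The constant $M$ depends only on $\theta$ and on the ratio of the minimal to the maximal firing rate. For positive, rapidly decaying spectra this gives the asymptotically exact number of neurons needed for a given small error. For the squared-exponential kernel with time scale $\tau$, and rates in $[0,\phi]$, the optimal error is $\exp[-(1+o(1))(3\pi N\phi\tau/(e\sqrt2))^{2/3}]$. Unimodal tuning curves cannot do better than order $N^{-3}$.

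## 1. Introduction

Sensory populations represent quantities that change while they are being measured. A theory of optimal coding should therefore say how accurately a given number of neurons can track a moving stimulus, and which tuning curves reach that accuracy.

Susemihl, Meir and Opper [1], building on [2], posed this as a problem in Bayesian filtering. The stimulus is a Gaussian process, the neurons are Poisson, and the encoder is chosen to minimize the equilibrium mean squared error of the filter. They treated dense arrays of Gaussian tuning curves and optimized the width. They also plotted the error against the firing rate, by analogy with a rate-distortion curve, and found that smoother stimuli are coded more efficiently. Here we optimize over all tuning curves.

As [1] stresses, the analogy with information theory is not a theorem. Shannon's bound is attained with long blocks, whereas a tuning curve sees only the present stimulus and a filter cannot wait. Memoryless codes attain the bound exactly only if source and channel are specially matched [3]. The encoder also receives no feedback, so it cannot correct a decoder that has lost track of the stimulus.

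Our main result is that, for Gaussian stimuli with non-increasing spectrum, these restrictions cost only an arbitrarily small fraction of the capacity and a bounded factor in the error. The population size must be at least logarithmic in the desired signal-to-noise ratio. The factor does not depend on the spectrum. For very smooth stimuli it can be recovered with a vanishing fraction of additional neurons, and Shannon's bound then gives the optimal population size with its exact constant. The codes that achieve this are grid codes.

The proof compares the stimulus with a second trajectory drawn from the posterior. While the two are far apart, the spikes reject wrong trajectories faster than the prior supplies them, so long separations are unlikely. A separation of duration $t$ can amplify the error only by about $e^{C\sqrt t}$, so short separations contribute little.

### 1.1 Structure of the Paper

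Section 2 sets up the model, then states and proves the coding theorem. Section 3 derives optimal errors and population sizes, treats unimodal codes, and compares the results with earlier work. Section 4 discusses the limitations. Two constructions are given in the appendices.

## 2. Tracking Dynamic Stimuli with Grid Codes

Let $X(t)$ be a real, centred, stationary Gaussian process with
$$\mathbf E\,X(t)X(0)=\frac1{2\pi}\int e^{i\omega t}S(\omega)\,d\omega,\qquad \sigma^2=\mathbf E X(0)^2\in(0,\infty).$$
We call $X$ **low-pass** if $S$ is non-increasing on $(0,\infty)$. This includes the Ornstein–Uhlenbeck (OU) and Matérn processes of [1] and the squared-exponential kernel.

Given $X$, neurons $i=1,\dots,N$ fire as independent Poisson processes with rates $\lambda_i(X(t))$. The equilibrium error of the Bayesian filter is
$$\mathcal E=\mathbf E\big(X(0)-\mathbf E[X(0)\mid\text{spikes in }(-\infty,0]]\big)^2 .$$
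Fix $0\le\phi_0<\phi$. We write $\mathcal E_N^*$ for the infimum of $\mathcal E$ over all measurable tuning curves $\lambda_i:\mathbb R\to[\phi_0,\phi]$.

We first recall the classical lower bound. Logarithms are natural. The rate-distortion function of $X$ is given in terms of a parameter $w>0$ by [4]
$$D=\frac1{2\pi}\int\min(S,w)\,d\omega,\qquad R(D)=\frac1{4\pi}\int\log_+\frac Sw\,d\omega .\tag{1}$$
Let $\mathcal D$ be the inverse function of $R$. The mutual information between $X$ and the spikes in $[0,T]$ equals
$$\sum_i\int_0^T\mathbf E\Big[\lambda_i(X(t))\log\frac{\lambda_i(X(t))}{\hat\lambda_i(t)}\Big]dt,\tag{2}$$
where $\hat\lambda_i(t)$ is the conditional mean of the rate given the spikes in $[0,t)$ [5]. Each integrand is at most the Poisson capacity [6, 7]
$$\kappa=\max_{0\le p\le1}\big[p\phi\log\phi+(1-p)\phi_0\log\phi_0-\phi_p\log\phi_p\big],\qquad \phi_p=p\phi+(1-p)\phi_0 .$$
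For $\phi_0=0$ this is $\kappa=\phi/e$. The error of the filter started at time $0$ converges to $\mathcal E$, by stationarity and martingale convergence. The converse source coding theorem therefore gives
$$\mathcal E^*_N\ge\mathcal D(N\kappa).\tag{3}$$

A **profile** is a positive, non-constant, Lipschitz function $\psi$ of period one. Put
$$\bar\psi=\int_0^1\psi,\qquad \iota(\psi)=\int_0^1\psi\log(\psi/\bar\psi).$$
A **grid code** with this profile consists of modules of $Q$ cells each. The tuning curves in module $j$ are $x\mapsto\psi(\nu_jx+l/Q)$, for $l=1,\dots,Q$.

**Theorem 1.** *Let $\psi$ be a profile and $0<\theta<1$. There is a constant $M$, depending only on $\theta$ and $\psi/\bar\psi$, with the following property. Suppose that $X$ is low-pass, $0<D<\sigma^2$, and*
$$R(D)\le(1-\theta)N\iota(\psi),\qquad N\ge M\log(2\sigma^2/D).$$
*Then some grid code with profile $\psi$ and at most $N$ cells has $\mathcal E\le MD$. For given $N$ and $D$, the code depends on the stimulus only through $\sigma$.*

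Smoothing the square wave that attains $\kappa$ gives a profile with values in $[\phi_0,\phi]$ and $\iota(\psi)\ge(1-\theta/2)\kappa$. Theorem 1 with $\theta/2$, together with (3), then yields our main result.

**Theorem 2.** *For $0<\theta<1$ there is a constant $M=M(\theta,\phi_0/\phi)$ such that, for every low-pass stimulus,*
$$\mathcal D(N\kappa)\ \le\ \mathcal E_N^*\ \le\ M\,\mathcal D\big((1-\theta)N\kappa\big)$$
*whenever $N\ge M\log\big[2\sigma^2/\mathcal D((1-\theta)N\kappa)\big]$.*

The rest of this section proves Theorem 1.

### 2.1 The Code and a Posterior Sample

Write $f=\psi/\bar\psi$, and rename $\theta$ so that the rate hypothesis holds with $1-6\theta$. The number $Q$ will depend only on $\theta$ and $f$. For large $M$ we may thus round $N$ down to a multiple of $Q$ and keep the hypothesis with $1-5\theta$.

Choose the unit of time so that $N\iota(\psi)=1$, and the unit of the stimulus so that $D=2\theta$. Integrating the inequality $\log(1+S)\le\log_+(S/w)+\min(S,w)$ gives
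$$\frac1{4\pi}\int\log(1+S)\,d\omega\le1-4\theta .\tag{4}$$
Hence $\int\min(S,1)\le C$ and, by monotonicity, $S(\omega)\le e^{2\pi/|\omega|}$.

In this section and the appendices, $C,C_0,C_1$ denote constants depending only on $\theta$ and $f$, and $C$ may change from line to line. Thresholds implicit in "large $n$" may also depend on auxiliary parameters, but never on $S$, $\sigma$ or $N$. We write $\|\cdot\|_T$ for the norm of $L^2(T)$, and $\|\xi\|_{\mathbf P}=(\mathbf E|\xi|^2)^{1/2}$.

**Lemma 1.** *For each $\delta\in(0,1)$ there are $Q$, $A\ge1$ and $N_0$ with the following property. Let $h\ge1$ and $Z\ge2$, and let $N\ge N_0\log Z$ be a multiple of $Q$. Then some grid code with periods in $[h,2h]$ satisfies, for all $x,y$ and with $f_i=\lambda_i/\bar\psi$:*

- *(a) $\big|\sum_i\lambda_i(x)\log f_i(x)-1\big|\le\delta$ and $\big|\sum_i\lambda_i(x)-\sum_i\lambda_i(y)\big|\le\delta$.*
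- *(b) $\sum_i\lambda_i(x)(f_i(y)-1)\le\delta$ if $Ah\le|x-y|\le Z$.*
- *(c) $\sum_i\lambda_i\le C$, $|\log f_i|\le C$, and $|\log f_i(x)-\log f_i(y)|\le C\min(1,|x-y|/h)$.*

The proof is in Appendix A. We use this code with $Z=2+2(4\sigma)^{16}$. The parameters $\delta$ and $h$ will depend only on $\theta$ and $f$. The condition on $N$ therefore follows from the second hypothesis of Theorem 1.

Realize $X$ as a jointly measurable function of time and a sequence of independent Gaussian variables. Resample that sequence from its conditional law given the spikes in $(-\infty,0]$, and call the resulting trajectory $X'$. Then $(X',\text{spikes})$ has the same law as $(X,\text{spikes})$. This is the Nishimori identity [8]. Put
$$\Delta=X'-X,\qquad m=1+\|\Delta(0)\|_{\mathbf P}=1+\sqrt{2\mathcal E}<\infty .$$
The quantity $\mathbf E\Delta(t)^2$ is twice the mean posterior variance of $X(t)$. Later spikes can only reduce it, so stationarity gives
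$$\|\Delta(t)\|_{\mathbf P}\le m\qquad(t\le0).\tag{5}$$
Our aim is to bound $m$ by a constant.

For $a\ge1$, write $X=X_a+Y_a$, where $X_a$ contains the frequencies $|\omega|\le1/a$. Split $X'$ in the same way and put $V_a=X_a'-X_a$. By (4), both the spectral density and the variance of $Y_a$ are at most $e^{Ca}$.

We use Gaussian concentration in the following form. If a stationary centred Gaussian process $Y$ has spectral density and variance at most $v$, then
$$\mathbf P\big(\|Y\|_T>\sqrt v\,(\sqrt{|T|}+u)\big)\le e^{-u^2/2}.\tag{6}$$

### 2.2 Prediction and the Growth of Errors

The next lemma supplies a causal prediction-error filter whose memory is essentially finite. For a kernel $k$ on $[0,\infty)$, the letter $F$ denotes both the operator $x\mapsto x+k*x$ and its transfer function $1+\int_0^\infty e^{-st}k(t)\,dt$. A *cell* is a unit time interval with integer endpoints.

**Lemma 2.** *There is an integer $C_0\ge1$ such that for every integer $n\ge2$, with $r=C_0n^2$, some real kernel $k$ has the following properties.*

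- *(a) $|F(i\omega)|\le1$ and $|F(i\omega)|^2S(\omega)\le e^2\min(S(\omega),1)$.*
- *(b) $\int_r^\infty|k|\le e^{-2n}$ and $\int_0^\infty|k|\le Cn$.*
- *(c) The causal inverse $x\mapsto x+\tilde k*x$ satisfies $1+\int_0^t|\tilde k|\le e^{C\sqrt t}$.*
- *(d) The operator $1_{[0,r]}F1_{[-r,0]}$ is within $e^{-2n}$, in norm, of an operator of rank at most $Cn$.*
- *(e) Let $G\subset J$ be finite unions of cells. Then $F_G=1_GF1_G+1_{J\setminus G}$ is a contraction of $L^2(J)$. On every finite-dimensional subspace it multiplies volumes by at least $e^{-(1-2\theta)|G|}$.*

The proof is in Appendix B. Part (e) carries the sharp rate. Part (c) lets us approximate $V_a$ by polynomials up to the present time, with no dependence on $\sigma$.

**Lemma 3.** *Let $T\subset(-\infty,0]$ be a compact interval, $a\ge1$, $\rho\ge2|T|$, and $d\ge0$ an integer. There is a random polynomial $p$ of degree less than $d$ (zero if $d=0$) such that*
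$$\big\|\sup_T|V_a-p|\big\|_{\mathbf P}\le m\,e^{C(a+\rho/a)}(|T|/\rho)^d .$$

*Proof.* Take $F$ from Lemma 2 with $n=2$. On $(0,\infty)$ we have
$$F(1_{(0,\infty)}\Delta)=F\Delta-k*(1_{(-\infty,0]}\Delta).$$
By (a), (b) and (5), the right side has $\|\cdot\|_{\mathbf P}$-norm at most $Cm$ at each time. Part (c) gives $\|\Delta(t)\|_{\mathbf P}\le Cme^{C\sqrt t}$ for $t>0$. Consequently
$$\|V_a(t)\|_{\mathbf P}\le m\,e^{Ca+C\sqrt{t_+}}\qquad(t\in\mathbb R).$$

The process $V_a$ extends to an entire function with $\|V_a(z)\|_{\mathbf P}\le2\sigma e^{|\operatorname{Im}z|/a}$. Thus $V_a(z)e^{iz/a-C\sqrt z}$ is a bounded analytic function on the upper half-plane, with values in $L^2(\mathbf P)$. Its norm on the real axis is at most $me^{Ca}$. By the Phragmén–Lindelöf principle, the same bound holds in the whole half-plane. The lower half-plane is symmetric.

Within distance $\rho$ of the negative axis we have $\operatorname{Re}\sqrt z\le\sqrt\rho\le a+\rho/a$. Hence $\|V_a(z)\|_{\mathbf P}\le me^{C(a+\rho/a)}$ there. Expand $V_a$ about a point of $T$. By Cauchy's estimate, the $j$th coefficient has norm at most $me^{C(a+\rho/a)}\rho^{-j}$. Take $p$ to be the Taylor polynomial and sum over $j\ge d$. ∎

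For a given $n$, define the time of separation
$$b(T)=\big|\{t\in T:|\Delta(t)|>n\}\big| .$$
We next show that brief separations cannot be very large.

**Lemma 4.** *For each $\beta\in(0,1]$, all sufficiently small $\eta>0$ have the following property. Let $n$ be large, $t\le0$, and $T=[t-\eta n^2,t]$. Outside an event of probability at most $m^2e^{-2n}$,*
$$b(T)\le|T|/2\quad\Longrightarrow\quad|\Delta(t)|+\|\Delta\|_T\le e^{\beta n}.$$

*Proof.* Let $\beta'>0$, and apply Lemma 3 with $a=d=\lceil\beta'n\rceil$ and $\rho=d^2$. The bound is at most $m(C\eta/\beta'^2)^d$, which is at most $me^{-2n}$ for small $\eta$. So $\sup_T|V_a-p|\le1$ except with probability $m^2e^{-4n}$.

Put $U=Y'_a-Y_a$. By (6) and the Gaussian tail bound, $|U(t)|+\|U\|_T\le e^{Cd}$ except with probability $Ce^{-n^2/2}$. In that case $|U|\le e^{Cd}$ on $T$, outside a set of measure at most one.

If also $b(T)\le|T|/2$, then $|p|\le n+1+e^{Cd}$ on a set $E\subset T$ with $|E|\ge|T|/4$. Remez's inequality [9] states that
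$$\sup_T|p|\le(4|T|/|E|)^d\sup_E|p| .$$
It follows that $|\Delta(t)|+\|\Delta\|_T\le e^{Cd}$ for large $n$, with $C$ independent of $\beta'$ and $\eta$. Choose $\beta'=\beta/(2C)$. ∎

### 2.3 Counting Competing Trajectories

We now use the spikes to show that separations are brief.

**Lemma 5.** *There is a constant $C_1\ge1$ such that, for every $\epsilon>0$, the parameters $\delta$ and $h$ can be chosen to give the following. Let $n$ be large with $2e^{2n}\le Z$, and let $\beta\in(0,1]$. Let $J=[t_1,t_1+\ell]\subset(-\infty,0]$ have integer endpoints and $r\le\ell\le n^3$. Outside an event of probability at most $m^2e^{-2n}$,*
$$\|\Delta\|_{[t_1-r,t_1]}\le e^{\beta n}\quad\Longrightarrow\quad b(J)\le C_1\beta n^2+\epsilon\ell .$$

*Proof.* We choose, in this order, $\delta$ small, $\delta'$ small, $a$ large, and $h\ge1/\delta$ large. All of them depend only on $\epsilon$, $\theta$ and $f$. The number $A$ of Lemma 1 is fixed once $\delta$ is. Put $H=Ah$ and $d=\lceil\delta'\ell\rceil$, and take $F$ from Lemma 2.

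Let $\mathcal G$ be the family of unions of at most $d$ subintervals of $J$ with integer endpoints. Then $\log|\mathcal G|\le C\delta'\log(1/\delta')\ell$. We may therefore assume
$$\log|\mathcal G|\le\delta^3\ell,\qquad 2d\le\delta\ell .$$
If $g$ is a polynomial of degree less than $d$, the set $\{t\in J:|g(t)|>u\}$ has at most $d$ components. Its *hull*, the union of the cells of $J$ that meet it, belongs to $\mathcal G$. The hull is larger in measure by at most $\delta\ell$.

Define the score of a trajectory $x$ on a set $G$ by
$$\mathcal L_G(x)=\sum_{\text{spikes }(i,t),\ t\in G}\log f_i(x(t)).$$

*Step 1: typical behaviour.* Let $p$ be given by Lemma 3 with $T=J$ and $\rho=e\ell$. For large $a$ and $n$, the bound in that lemma is at most $me^{-2n}$. Except with probability $Cm^2e^{-3n}$, we have
$$\sup_J|V_a-p|\le1,\qquad \sup_J|p|\le2e^{2n},\qquad \Big\|\int_r^\infty|k(u)\Delta(\cdot-u)|\,du\Big\|_J\le\sqrt\ell,\tag{7}$$
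$$\|F\Delta\|_J\le C\sqrt\ell,\qquad \|Y_a\|_J,\ \|Y'_a\|_J\le\delta h\sqrt\ell .\tag{8}$$
The three bounds in (7) follow from Markov's inequality. For the second, apply Lemma 3 with $d=0$ on each cell. For the third, use (5) and Lemma 2(b). The bounds in (8) follow from (6) and Lemma 2(a), once $h$ is large. In particular,
$$\|\Delta-p\|_J\le3H\sqrt\ell .\tag{9}$$

Given $X$, the spikes in $J$ form a Poisson process of total mass at most $C\ell$. By Bernstein's inequality, a sum of bounded terms over these spikes deviates from its mean by $\delta\ell$ with probability at most $2e^{-\delta^2\ell/C}$. Use Lemma 1(a), (8) and a union bound over $\mathcal G$. Except with a further probability $e^{-3n}$, we obtain for all $G\in\mathcal G$
$$\big|\mathcal L_G(X)-|G|\big|\le2\delta\ell,\qquad \#\{\text{spikes in }G\}\le C|G|+\delta\ell,\qquad \sum_{\text{spikes in }J}\min\Big(1,\frac{|Y_a(t)|}h\Big)\le C\delta\ell .\tag{10}$$
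By equality in law, we may assume (10) for $X'$ and $Y_a'$ as well.

*Step 2: a list of candidates.* Let $\Gamma=1_{[t_1,t_1+r]}F1_{[t_1-r,t_1]}$. By Lemma 2(d), the set $\{-\Gamma x:\|x\|_{[t_1-r,t_1]}\le e^{\beta n}\}$ has a deterministic $2$-net $\mathcal Y\subset L^2(J)$ with
$$\log|\mathcal Y|\le Cn(\beta n+1)\le C\beta n^2+\delta\ell .$$

Assume the premise of the lemma. On $J$, the function $F(1_J\Delta)$ differs from $F\Delta-\Gamma\Delta$ only through lags greater than $r$. By (7)–(9), some $y\in\mathcal Y$ satisfies $\|F(1_Jp)-y\|_J\le CH\sqrt\ell$.

Let $G$ be the hull of $\{|p|>H\}$. Then $\|p\|_{J\setminus G}\le H\sqrt\ell$, and so
$$\|F_Gp-1_Gy\|_J\le\|F(1_Jp)-y\|_J+2\|p\|_{J\setminus G}\le CH\sqrt\ell .\tag{11}$$

For every pair $(G,y)\in\mathcal G\times\mathcal Y$, consider the polynomials $g$ of degree less than $d$ such that

- $\|F_Gg-1_Gy\|_J\le CH\sqrt\ell$, with the constant of (11);
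- $\sup_J|g|\le2e^{2n}$;
- the hull of $\{|g|>H\}$ is $G$.

Among them, fix a maximal subset $\mathcal P(G,y)$ whose mutual $L^2(J)$ distances exceed $\delta^{3/2}h\sqrt\ell$. These sets are deterministic.

In the $d$-dimensional space of polynomials, the balls of half this radius about the points of $\mathcal P(G,y)$ are disjoint. Their images under $F_G$ lie in a ball of radius $CH\sqrt\ell$. Comparing volumes with Lemma 2(e) gives, for small $\delta'$,
$$|\mathcal P(G,y)|\le e^{(1-2\theta)|G|}(CA\delta^{-3/2})^d\le e^{(1-2\theta)|G|+\delta\ell}.\tag{12}$$

*Step 3: no candidate scores well.* Fix $g\in\mathcal P(G,y)$ and put
$$W(g)=\mathcal L_J(X+g)-\mathcal L_{J\setminus G}(X).$$
The exponential formula for Poisson processes gives
$$\log\mathbf E\big[e^{W(g)}\mid X\big]=\int_G\sum_i\lambda_i(X)\big(f_i(X+g)-1\big)\,dt+\int_{J\setminus G}\sum_i\big(\lambda_i(X+g)-\lambda_i(X)\big)\,dt .$$
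On $G$ we have $H<|g|\le Z$, outside a set of measure at most $\delta\ell$. By Lemma 1, the right side is at most $C\delta\ell$.

Apply Markov's inequality and sum over $G$, $y$ and $g$, using (12). Except with probability $e^{-\delta\ell}$, every candidate satisfies
$$W(g)\le(1-2\theta)|G|+C\beta n^2+C\delta\ell .\tag{13}$$

*Step 4: the candidate near the posterior sample.* Return to the pair $(G,y)$ determined by $p$. By maximality, some $g\in\mathcal P(G,y)$ has $\|p-g\|_J\le\delta^{3/2}h\sqrt\ell$. The hull of $\{|p-g|>\delta h\}$ then has measure at most $2\delta\ell$. By (10), it contains at most $C\delta\ell$ spikes. Since
$$X'-(X+g)=Y'_a-Y_a+(V_a-p)+(p-g),$$
Lemma 1(c), (7) and (10) imply $|\mathcal L_J(X+g)-\mathcal L_J(X')|\le C\delta\ell$.

Also by (10), $\mathcal L_J(X')\ge\ell-2\delta\ell$ and $\mathcal L_{J\setminus G}(X)\le\ell-|G|+4\delta\ell$. Hence $W(g)\ge|G|-C\delta\ell$. Comparison with (13) gives
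$$2\theta|G|\le C\beta n^2+C\delta\ell .$$

Finally, (9) gives $\|\Delta\|_{J\setminus G}\le4H\sqrt\ell$, so that $b(J)\le|G|+16H^2\ell/n^2$. For small $\delta$ and large $n$ this is the asserted bound, and the exceptional probabilities sum to at most $m^2e^{-2n}$. ∎

### 2.4 The Equilibrium Error

We apply Lemma 5 twice. The first application finds an interval in the recent past where the error is moderate. The second carries this information to the present.

Fix the constants in the following order.

1. Let $\eta_2\le1$ be valid in Lemma 4 for $\beta=1/4$.
2. Put $\beta_1=\eta_2/(8C_1)$, and let $\eta_1\le\eta_2$ be valid in Lemma 4 for $\beta_1$.
3. Put $K=\lceil4C_1/\eta_1\rceil$ and $\epsilon=\eta_1/(8KC_0)$.
4. Take $\delta$ and $h$ from Lemma 5. This fixes the code.

Let $n$ be large with $e^n\le(4\sigma)^8$, and let $J_1=[-(2K+1)r,-r]$. By (5), the $L^2$ norm of $\Delta$ on the interval of length $r$ preceding $J_1$ is at most $e^n$, except with probability $rm^2e^{-2n}$. Lemma 5 with $\beta=1$ then gives
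$$b(J_1)\le C_1n^2+\eta_1n^2/4 .$$

Divide $J_1$ into $K$ blocks of length $2r$. One of them has $b\le\eta_1n^2/2$. Call its right endpoint $t_1$. Cover $[t_1-r,t_1]$ by $\lceil C_0/\eta_1\rceil$ consecutive intervals of length $\eta_1n^2$ inside that block. Applying Lemma 4 to each gives $\|\Delta\|_{[t_1-r,t_1]}\le e^{2\beta_1n}$.

Lemma 5 on $[t_1,0]$, with $\beta=2\beta_1$, now gives
$$b([t_1,0])\le2C_1\beta_1n^2+\eta_1n^2/4\le\eta_2n^2/2 .$$
A last application of Lemma 4, at $t=0$, yields $|\Delta(0)|\le e^{n/4}$.

Counting all $K$ possible values of $t_1$, we have used the two lemmas on a bounded number of deterministic intervals. So there is an $n_0$, depending only on $\theta$ and $f$, such that
$$\mathbf P\big(|\Delta(0)|>e^{n/4}\big)\le m^2e^{-n}\tag{14}$$
whenever $n\ge n_0$ and $e^n\le(4\sigma)^8$. If $e^n>(4\sigma)^8$, then (14) follows directly from $\mathbf E\Delta(0)^8\le(4\sigma)^8$. Summing over $n$,
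$$\mathbf E\Delta(0)^2\le e^{n_0/2}+\sum_{n\ge n_0}e^{(n+1)/2}m^2e^{-n}\le e^{n_0/2}+5m^2e^{-n_0/2}.$$

We may assume $e^{n_0/2}\ge20$. Since $m^2\le2+2\mathbf E\Delta(0)^2$, we obtain $m^2\le2+2e^{n_0/2}+m^2/2$. As $m$ is finite, this gives
$$\mathcal E\le m^2/2\le2+2e^{n_0/2}.$$
In our units $D=2\theta$, so Theorem 1 follows. ∎

## 3. Optimal Population Coding

We now fix the stimulus and the range of firing rates, and let the population grow. Let $N^*(D)$ be the smallest $N$ with $\mathcal E^*_N\le D$.

**Corollary 3.** *Let $X$ be low-pass with $S>0$ everywhere.*

*(a) As $N\to\infty$, the optimal signal-to-noise ratio in decibels is asymptotic to Shannon's:*
$$\log(\sigma^2/\mathcal E_N^*)\sim\log\big(\sigma^2/\mathcal D(N\kappa)\big).$$

*(b) Suppose also that $S$ decays rapidly, in the sense that $S(u\omega)/S(\omega)\to0$ as $\omega\to\infty$ for every $u>1$. Then*
$$N^*(D)\sim R(D)/\kappa\qquad(D\to0).$$

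*Proof.* Put $L=\log(\sigma^2/D)$. By (1),
$$\frac{dR}{dL}=\frac D{2w}=\frac1{4\pi}\int\min(S/w,1)\,d\omega,$$
which increases to infinity as $w\downarrow0$. Hence $R/L\to\infty$, and the side condition of Theorem 2 holds for large $N$.

The same formula shows that $L$ is a concave function of $R$, vanishing at zero. Therefore $L((1-\theta)R)\ge(1-\theta)L(R)$. Part (a) follows from Theorem 2 on letting $\theta\to0$.

For (b), let $\Omega=\sup\{\omega:S(\omega)\ge w\}$, which tends to infinity as $w\downarrow0$. Rapid decay gives $dR/dL=O(\Omega)$. It also gives
$$\frac R\Omega\ge\frac1{4\pi}\log\frac{S(\Omega/2)}{S(3\Omega/4)}\to\infty .$$
Thus $d\log R/dL\to0$, and $R(D/M)\sim R(D)$ for every fixed $M$. By Theorem 2, for small $D$,
$$\frac{R(D)}\kappa\le N^*(D)\le\frac{R(D/M)}{(1-\theta)\kappa}+1.\tag{15}$$
Let $D\to0$ and then $\theta\to0$. ∎

### 3.1 Dependence on the Stimulus Statistics

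Consider first the Matérn processes of [1], with $S\propto(\gamma^2+\omega^2)^{-P}$. Equation (1) gives $R(D)\sim\text{const}\cdot D^{-1/(2P-1)}$, and hence
$$\mathcal E_N^*\asymp N^{-(2P-1)}.$$
By (15), $\limsup_{D\to0}\kappa N^*(D)/R(D)\le M^{1/(2P-1)}/(1-\theta)$. Since $M$ does not depend on $P$, the relative excess of neurons over Shannon's count tends to zero as $P\to\infty$. This gives a precise form to the advantage of smooth stimuli observed in [1].

For the covariance $\sigma^2e^{-t^2/2\tau^2}$, equation (1) gives $R\sim\sqrt2\,L^{3/2}/(3\pi\tau)$. With $\phi_0=0$, Corollary 3 becomes
$$N^*(D)\sim\frac{e\sqrt2}{3\pi\phi\tau}\Big(\log\frac{\sigma^2}D\Big)^{3/2},\qquad \log\frac{\sigma^2}{\mathcal E_N^*}\sim\Big(\frac{3\pi N\phi\tau}{e\sqrt2}\Big)^{2/3}.$$

These codes need little adaptation to their environment. Their periods lie within one octave and scale with $\sqrt D$. For $\phi_0=0$, each cell fires near its peak rate on about a fraction $1/e$ of each period and is nearly silent elsewhere. The shape of the spectrum is used only by the decoder.

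### 3.2 Unimodal Tuning Curves

Call a tuning curve unimodal if its superlevel sets are intervals. This allows arbitrary centres, widths and shapes, including monotone curves.

**Proposition 4.** *If all $N$ tuning curves are unimodal and bounded by $\phi$, then $R(\mathcal E)\le CN\phi\,(\mathcal E/\sigma^2)^{1/3}$, with an absolute constant $C$.*

*Proof.* Consider the filter started at time $0$. At time $t$, let $\hat X$ be its mean and $v$ its variance, and put $\mathcal E_t=\mathbf Ev$.

Write $\lambda_i=\int_0^\phi1_{\{\lambda_i>u\}}\,du$ and apply the log-sum inequality. Membership of an interval is determined by two threshold comparisons. Each integrand in (2) is therefore at most $2\phi\sup_xH_x$, where $H_x$ is the conditional entropy of $1_{\{X(t)>x\}}$ given the spikes.

Let $u_0=(\sigma\mathcal E_t)^{1/3}$. For $u\ge u_0$,
$$\mathbf P(|\hat X-x|\le u)\le\mathbf P(|X(t)-x|\le2u)+\mathcal E_t/u^2\le3u/\sigma .$$
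The binary entropy of $p$ is at most $2\sqrt p$. The conditional Chebyshev inequality and the Cauchy–Schwarz inequality give
$$H_x\le\frac{3u_0}\sigma+2\,\mathbf E\Big[\frac{\sqrt v}{|\hat X-x|};\ |\hat X-x|>u_0\Big]\le\frac{3u_0}\sigma+C\sqrt{\frac{\mathcal E_t}{\sigma u_0}}\le C\Big(\frac{\mathcal E_t}{\sigma^2}\Big)^{1/3}.$$
Insert this in (2) and argue as for (3). ∎

For any fixed stimulus, unimodal codes thus have error at least of order $N^{-3}$. For Matérn stimuli the bound is $N^{-3(2P-1)/(2P+2)}$. This exceeds the optimum by a power of $N$ for every $P\ge1$, including the OU process.

### 3.3 Comparison to Previous Research

Optimal encoding for filtering was studied within Gaussian tuning families in [1, 10]. The advantage of periodic tuning for static stimuli was shown by Fiete, Burak and Brookings [11], Sreenivasan and Fiete [12], and Mathis, Herz and Stemmler [13]. We take the idea of many unrelated periods of similar size from [11, 12].

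The closest work in neuroscience is that of Mosheiff, Agmon, Moriel and Burak [14]. They optimize nested grid modules for a moving animal, using a local Fisher-information approximation and a numerically chosen margin against ambiguities. For a random walk their formulas correspond to an error of order $1/N$, in agreement with our OU case. Theorem 2 includes the errors caused by ambiguities and compares the code with all other encoders.

The closest work in information theory is that of Ordentlich, Tabak, Hanumolu, Singer and Wornell [15]. They show that a memoryless modulo quantizer with a predictive decoder comes close to the rate-distortion function of a Gaussian process. Their bits are delivered without noise, and their distortion is conditioned on correct unwrapping. Our channel is noisy and our error is unconditional. The link between prediction and $R(D)$ that underlies Lemma 2 is classical; see [16].

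Sahai and Mitter [17] showed that for exponentially unstable systems, Shannon capacity does not determine whether second moments can be kept finite. Our proof avoids this obstruction through the slower growth of errors in Lemma 2(c).

Finally, $\iota(\psi)$ is the spatial information rate of Skaggs et al. [18]. It is computed from a single rate map and ignores redundancy between spikes and between cells. Theorem 1 gives it an operational meaning: in a suitable grid code, almost all of the summed rate $N\iota(\psi)$ can be used for tracking.

## 4. Discussion

For scalar low-pass Gaussian stimuli, the encoding problem of [1] is governed by two classical quantities, the rate-distortion function and the Poisson capacity. For positive, rapidly decaying spectra, their ratio is asymptotically the optimal number of neurons.

The result has several limits. The constant $M$ produced by the proof is very large, so the theorem does not predict errors for small populations. We use the exact Bayesian filter and give no bound on its computational cost. The periods shrink with the target error, so the result assumes no lower limit on the width of a firing field. For strictly band-limited stimuli, the side condition of Theorem 2 remains a restriction as $N\to\infty$: the peak rate must be small compared with the bandwidth. We do not know whether monotonicity of the spectrum can be dropped.

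## Appendix A. Construction of the Code

We prove Lemma 1. In our units, $\Lambda=N\bar\psi=1/\int_0^1f\log f$ depends only on $f$. Part (c) holds because $f$ is positive, periodic and Lipschitz.

Sums over the phases of a module are Riemann sums. Hence (a) holds with error $C/Q$. Likewise, the sum in (b) is within $C/Q$ of
$$\frac{\Lambda Q}N\sum_{j=1}^{N/Q}\chi\big(\nu_j(y-x)\big),\qquad \chi(u)=\int_0^1f(v)f(v+u)\,dv-1 .$$
The function $\chi$ is even, periodic and Lipschitz, and has mean zero.

Draw the $\nu_j$ independently and uniformly from $[1/(2h),1/h]$. For $u\ge Ah$ we have $|\mathbf E\chi(\nu_ju)|\le C/A$. Choose $Q$ and $A$ so that these two errors contribute at most $\delta/3$ in total.

The displayed sum is $C$-Lipschitz in $y-x$. It therefore suffices to control it on a grid of at most $CZ/\delta$ points of $[Ah,Z]$. At each point, Hoeffding's inequality bounds the probability of a deviation $\delta/3$ by $\exp(-\delta^2N/(CQ))$. For large $N_0$, these probabilities sum to less than one. ∎

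## Appendix B. Construction of the Prediction Filter

We prove Lemma 2. For an integer $q$, let $\zeta_l=ie^{i\pi(2l-1)/2q}$, $l=1,\dots,q$, be the Butterworth roots. They lie in the open left half-plane and satisfy
$$\prod_l|i\omega-\zeta_l|^2=1+\omega^{2q},\qquad\sum_l\zeta_l=-\frac1{\sin(\pi/2q)}.$$
Define $\gamma_0,\gamma_1>0$ by $\gamma_0^{2q}=q$ and $\gamma_1^{2q}=e^2(q+1)$, and put
$$B(s)=\prod_{l=1}^q\frac{s-\gamma_0\zeta_l}{s-\gamma_1\zeta_l},\qquad\text{so that}\qquad|B(i\omega)|^2=\frac{\omega^{2q}+q}{\omega^{2q}+e^2(q+1)} .$$
Thus $|B(i\omega)|\le1$ everywhere, and $|B(i\omega)|\le e^{-1}$ for $|\omega|\le1$. At infinity, $B(s)=1-b_q/s+O(s^{-2})$, where
$$b_q=\frac{\gamma_1-\gamma_0}{\sin(\pi/2q)}\to\frac2\pi\qquad(q\to\infty).$$
Fix $q$ with $b_q\le2(1+\theta)/\pi$.

For $j\ge1$, let $\omega_j=\sup\{\omega>0:S(\omega)\ge e^{2j}\}$, with $\sup\emptyset=0$. By monotonicity, $\log(1+S(\omega))\ge2\,\#\{j:\omega_j>|\omega|\}$. So (4) gives
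$$\sum_j\omega_j\le\pi(1-4\theta),\qquad\omega_j\le\pi/j .$$
Choose $j_*$ with $\pi\sigma^2n^2\omega_{j_*+1}\le\theta^2$. Omitting factors with $\omega_j=0$, set
$$F(s)=\Big(\frac s{s+\theta/n}\Big)^{2n}\prod_{j\le j_*}B(s/\omega_j).$$
Its kernel $k$ is a real, decaying exponential polynomial, and
$$-k(0)=2\theta+b_q\sum_{j\le j_*}\omega_j\le2(1-2\theta).\tag{16}$$
Moreover, $F$ is a product of factors $(s-z)/(s-z')$ with $\operatorname{Re}z\le0$, $\operatorname{Re}z'<0$ and
$$\sum|z-z'|\le C.\tag{17}$$

*Part (a).* Clearly $|F(i\omega)|\le1$, so it suffices to show $|F|^2S\le e^2$. Suppose $|\omega|>\omega_{j_*+1}$ and $e^{2j}\le S(\omega)<e^{2j+2}$ with $j\ge1$. Then $j\le j_*$, and each of the first $j$ factors $B$ has modulus at most $e^{-1}$. If instead $|\omega|\le\omega_{j_*+1}$, use $|F(i\omega)|\le n|\omega|/\theta$ and $S(\omega)\le\pi\sigma^2/|\omega|$ to get $|F|^2S\le1$.

*Part (b).* Choose $c\in(0,1/2]$ so that the discs $|z-iy|\le c|y|$, $y\in\mathbb R$, avoid the poles of $B$. On their union, $|B'(z)|\le C|z|^{-2}$.

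For $\omega\ne0$, consider the disc $|s-i\omega|\le c\min(|\omega|,n\omega^2)$. On it, $|B(s/\omega_j)|\le1+Cn\omega_j$, and hence
$$|F(s)|\le C^n\min(1,n|\omega|)^{2n}.$$
Cauchy's estimate gives $|F^{(n)}(i\omega)|\le n!\,C^n\min(n,1/|\omega|)^n$. By Fourier inversion,
$$t^n|k(t)|\le\frac1{2\pi}\int|F^{(n)}(i\omega)|\,d\omega\le(Cn^2)^n .$$
Therefore $\int_r^\infty|k|\le e^{-2n}$ for $r=C_0n^2$, if $C_0$ is large.

On the imaginary axis, $|F-1|^2\le2\operatorname{Re}(1-F)$. The right side is the Fourier transform of $-k(|t|)$. Hence $\int k^2\le-k(0)\le2$, and $\int|k|\le\sqrt{2r}+1\le Cn$.

*Part (c).* Each factor of $1/F$ equals $1+(z-z')/(s-z)$, and the second term has a kernel bounded by $|z-z'|$. Expanding the product and using (17),
$$1+\int_0^t|\tilde k|\le\sum_{l\ge0}\frac{C^l}{l!}\,\frac{t^l}{l!}\le e^{2\sqrt{Ct}} .$$

*Part (d).* Write $F=F_1F_2$, where $F_1$ contains the factors $B(s/\omega_j)$ with $j\le n$. Let $P_+=1_{[0,r]}$ and $P_-=1_{[-r,0]}$. By causality,
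$$P_+FP_-=(P_+F_1P_-)F_2P_-+P_+F_1(P_+F_2P_-).$$
Since $F_1$ is rational of degree at most $qn$, the operator $P_+F_1P_-$ has rank at most $qn$.

All poles of $F_2$ have modulus at most $C/n$. On the circle of twice that radius, (17) gives $|F_2|\le e^{Cn}$. The kernel of $F_2$ is
$$k_2(t)=\frac1{2\pi i}\oint e^{st}F_2(s)\,ds .$$
It is entire and bounded by $e^{Cn}$ for $|t|\le4r$. A Taylor polynomial of degree at most $Cn$ therefore approximates it on $[0,2r]$ within $e^{-2n}/r$. It follows that $P_+F_2P_-$ is within $e^{-2n}$ of an operator of rank at most $Cn$. As $F_1$ is a contraction, (d) follows.

*Part (e).* The operator $F_G$ is the direct sum of a compression of $F$ and an identity, so it is a contraction. Compress it to the step functions of mesh $u$, where $1/u$ is an integer. By causality the resulting matrix is triangular. Its diagonal entries equal $1$ off $G$ and $1+k(0)u/2+o(u)$ on $G$. By (16), its determinant tends to
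$$e^{k(0)|G|/2}\ge e^{-(1-2\theta)|G|}\qquad(u\to0).$$
All singular values of the matrix are at most one. On every subspace it therefore multiplies volumes by at least the modulus of its determinant. The projections onto step functions converge strongly to the identity, so the Gram determinants of any fixed finite family, and of its image, converge. This proves (e). ∎
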